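\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\title{Isolating Light-Tailed from Heavy-Tailed Traffic without Labels or Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\pr}[1]{{\mathbb P}\left\{#1\right\}}
\newcommand{\expect}[1]{{\mathbb E}\left[#1\right]}
\newcommand{\qed}{\hfill $\Box$}

\begin{document}
\maketitle

\begin{abstract}
Log-max-weight scheduling protects a light-tailed flow from a heavy-tailed competitor, but it must be told which flow is which. We ask whether this can be avoided by a scheduler that has no memory, treats all queues alike, and sees only the current queue lengths and feasible schedules. The answer is yes, for mutually independent i.i.d.\ inputs with a finite moment of order greater than one and rates strictly inside the stability region. With a single server, it suffices to serve the non-empty queue whose length has the fewest trailing binary zeros. Every queue then has the best possible tail coefficient, every light-tailed flow has a light-tailed queue, and we obtain exact asymptotics for regularly varying flows. In contrast, every monotone non-idling rule of this kind fails already for two queues.

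We also construct one such scheduler that works in all single-hop networks with unit service rates and i.i.d.\ channel states. For the same class of inputs it is throughput optimal, attains all the best tail coefficients at once, and keeps light-tailed flows light-tailed.
\end{abstract}

\section{Introduction}
When flows share a server, the burstiness of one can show up in the backlog of another. Max-weight scheduling \cite{TE92} is attractive because it is throughput optimal, needs no traffic statistics, keeps no records, and applies the same rule to every queue. Under heavy-tailed traffic, however, it lets one large burst inflate all the competing queues.

Jagannathan, Markakis, Modiano and Tsitsiklis \cite{JMMT12} quantified this effect for a heavy queue $H$ and a light queue $L$ sharing a server. If the heavy input is order-regularly varying with tail coefficient $C_H$, then max-weight gives $q_L$ the tail coefficient $C_H-1$, the worst that a non-idling policy can produce. Comparing $q_L^{\alpha_L}$ with $q_H^{\alpha_H}$ multiplies this coefficient by $\max(1,\alpha_L/\alpha_H)$. Their log-max-weight (LMW) policy, which compares $q_L$ with $\log(1+q_H)$, makes $q_L$ light-tailed.

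Both remedies need \emph{labels}: someone must decide which queue gets the smaller exponent, or the logarithm. So do their later extensions to two queues with ON/OFF channels \cite{JMMT14} and to response times \cite{NJW16}. In general single-hop networks, max-weight-$\alpha$ makes prescribed moments finite if its exponents are fitted to the tails of the inputs \cite{MMT14}. The ways in which heavy tails spread under plain max-weight are characterized in \cite{ST21}. Other approaches use information of a different kind. Generalized processor sharing protects a flow whose weight has been set above its arrival rate \cite{BMv03}, and there are disciplines that exploit the sizes, attained service or ages of individual jobs \cite{BBNZ03,JKT08,LWAL16}.

We ask whether labels are really needed within the class of policies studied in \cite{JMMT12}. Call a policy \emph{blind} if it is a fixed symmetric function of the current queue lengths and feasible schedules. There is good reason to expect that no blind policy can protect $L$. If $L$ carries more than half the load that the server can handle, it needs more than half the service while $H$ is long. A blind policy that sees two long queues has no apparent way of deciding which one should get it. We confirm this reasoning for a broad class of rules, including all monotone non-idling ones (Theorem~\ref{negative}).

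Nevertheless, \emph{blind protection is possible}. Throughout, the inputs are mutually independent and i.i.d., have tail coefficients $C_i>1$, and have rates strictly inside the stability region. For one server and any number of queues, we run max-weight with the $2$-adic absolute value of each queue length as its weight. Queue $i$ then has the optimal tail coefficient $C_i-1$ whatever the other inputs are, and it is light-tailed if its own input is (Theorem~\ref{adic}). If its input is regularly varying, we find its exact tail asymptotics (Theorem~\ref{exact}).

Like priority scheduling, this rule is not throughput optimal in more general systems. Our main result (Theorem~\ref{network}) is that \emph{a single blind policy is throughput optimal, attains every optimal tail coefficient, and keeps every light-tailed flow light-tailed, in all single-hop networks with unit service rates and i.i.d.\ channel states}. As far as we know, a queue length based policy had been shown to combine throughput optimality with exponential tails against heavy-tailed cross traffic only for two flows, and only with labels.

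Sections \ref{model} and \ref{prelim} give the model and a criterion on which both positive results rest. Section \ref{conventional} treats conventional blind policies, Section \ref{adicsec} the $2$-adic policy, and Section \ref{nested} general networks. Section \ref{concl} concludes, and the criterion is proved in the appendix.

\section{System Model}\label{model}
There are $N$ queues, with lengths $q(t)\in\mathbb Z_+^N$ at the start of slot $t$. The feasible schedules in that slot form a non-empty set $\mathcal S(t)\subseteq\{0,1\}^N$, which is closed under replacing a $1$ by a $0$. The scheduler picks $\mu(t)\in\mathcal S(t)$ with $\mu(t)\le q(t)$. A burst of $A_i(t)$ packets then joins queue $i$, so that
$$q(t+1)=q(t)-\mu(t)+A(t).$$
Queue $i$ is \emph{available} in slot $t$ if the unit vector $e_i$ belongs to $\mathcal S(t)$. The model covers switches, interference constraints and ON/OFF channels. The \emph{single-server system} is the case $\mathcal S(t)=\{0,e_1,\dots,e_N\}$; with $N=2$ it is the system of \cite{JMMT12}.

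\begin{definition}
A policy is \emph{blind} if the conditional law of $\mu(t)$ given the past is a fixed function of $(q(t),\mathcal S(t))$, which commutes with relabelings of the queues and does not depend on the laws of $A(t)$ and $\mathcal S(t)$.
\end{definition}

Under a blind policy, $q(t)$ is a Markov chain. We write $q_i$ for the steady-state length of queue $i$.

\section{Definitions and Mathematical Preliminaries}\label{prelim}
\emph{Notation:} For a vector $x$, we write $|x|=\sum_i|x_i|$, $x_{\max}=\max_ix_i$, and $\|x\|$ for the Euclidean norm. The letters $c$ and $D$ denote positive constants that may change from line to line. They may depend on the input and channel laws, but not on the initial state.

\subsection{Assumptions on the arrival and channel processes}
As in \cite{JMMT12}, a non-negative variable $X$ is \emph{light-tailed} if $\expect{e^{\theta X}}<\infty$ for some $\theta>0$. Its \emph{tail coefficient} is $\sup\{a:\expect{X^a}<\infty\}$, which equals $\liminf_{b\to\infty}-\log\pr{X>b}/\log b$ \cite[Proposition 3]{JMMT12}. An input is \emph{admissible} if the following hold.
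\begin{enumerate}
\item The sequences $A_1(\cdot),\dots,A_N(\cdot)$ and $\mathcal S(\cdot)$ are mutually independent, and each is i.i.d.
\item $A_i$ has mean $\lambda_i$ and tail coefficient $C_i\in(1,\infty]$.
\item For some $\epsilon>0$, a randomized selection $\mu\in\mathcal S(t)$ has $\expect{\mu_i}\ge\lambda_i+\epsilon$ for all $i$.
\end{enumerate}
For a single server, the last condition says that $\rho=|\lambda|<1$. In general it gives
\begin{equation}\label{slack}
\expect{\max_{\mu\in\mathcal S(t)}\langle u,\mu\rangle}\ge\langle u,\lambda\rangle+\epsilon|u|,\qquad u\ge0.
\end{equation}
In particular, queue $i$ is available with probability at least $\lambda_i+\epsilon$. Hence $\lambda_i<1$ for all $i$, and $a_0=\pr{A(t)=0}>0$.

Fix $\eta\in(0,1)$ with $1+\eta<\min_iC_i$, and $\gamma<1$ with $\gamma(1+\eta)>1$. If $\xi_t$ are martingale differences with $\expect{|\xi_t|^{1+\eta}}\le B$, the inequalities of Doob and of von Bahr and Esseen \cite{vBE65} give
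\begin{equation}\label{maximal}
\pr{\max_{n\le T}\Big|\sum_{t<n}\xi_t\Big|>z}\le 2BTz^{-1-\eta}.
\end{equation}

\subsection{Isolation}
A burst larger than $2b$ keeps its queue above $b$ for $b$ slots. Under any policy, therefore,
\begin{equation}\label{universal}
\pr{q_i>b}\ge1-(1-\pr{A_i>2b})^b\ge\tfrac12\,b\,\pr{A_i>2b}
\end{equation}
for large integers $b$. So the tail coefficient of $q_i$ never exceeds $C_i-1$.

\begin{definition}
A blind policy \emph{isolates} an input if
\begin{itemize}
\item[(i)] the empty state is positive recurrent, and is reached almost surely from every state;
\item[(ii)] $q_i$ has tail coefficient $C_i-1$ for every $i$; and
\item[(iii)] $q_i$ is light-tailed whenever $A_i$ is.
\end{itemize}
\end{definition}

\subsection{Gates}
Our plan is to exhibit a positive fraction of heights, each of which has a fixed chance of stopping the growth of a queue. For $k\ge0$, define
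$$w_k=4^{k^2},\qquad K_k=4^{k^2+k}.$$
A \emph{gate} is a positive integer that lies in none of the intervals $[nK_k,nK_k+w_k)$ with $n,k\ge1$. The gates form an integer version of a fat Cantor set. We use three facts about them.
\begin{itemize}
\item[(G1)] If $y$ is a gate, $k\ge1$ and $w_k\le y$, then $y\bmod K_k\ge w_k$.
\item[(G2)] Every number $2^m-1$ with $m\ge1$ is a gate.
\item[(G3)] For large $a$, there are at least $a/2$ gates in $[a,2a]$.
\end{itemize}
The first two follow from the definition. For the third, the number of non-gates in $[a,2a]$ is at most $\sum_{k\ge1:\,K_k\le2a}(a/K_k+2)w_k\le a/3+o(a)$.

For a non-empty set $I$ of queues, let $M(t)=\max_{i\in I}q_i(t)$.

\begin{definition}
The \emph{gate property} holds if for each $\delta\in(0,1/4]$ there are $p,D>0$ such that the following is true. Take any $I$, any gate $y\ge D$, and any initial state with $M(0)\le y$ and $q_{\max}(0)\le2^y$. Let $\tau=\min\{t:M(t)\le y/16\}$. Then, with probability at least $p$,
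\begin{equation}\label{gate}
y-M(t)\ge(t^{1-\delta}-D)^+\quad\text{for all }t\le\tau.
\end{equation}
\end{definition}

\begin{lemma}\label{criterion}
Consider a blind policy and an admissible input. If the empty state is accessible from every state and the gate property holds, then the policy isolates the input.
\end{lemma}

The proof is in the appendix.

\section{The Conventional Blind Policies}\label{conventional}
Consider a non-idling blind policy for two queues, $L$ and $H$, and a single server. Let $\phi(x,y)$ be the probability of serving a queue of length $x$ when the other has length $y$. Then $\phi(x,y)+\phi(y,x)=1$ away from the origin. By a \emph{cone} we mean a set $\{(x,y):x\ge x_0,\ a_1x\le y\le a_2x\}$ with $0<a_1<a_2$.

\begin{theorem}\label{negative}
Suppose that on some cone $\phi$ is bounded away from $0$, or bounded away from $1$. Then for every finite $C_H>1$ there is an admissible input, Poisson at $L$ and regularly varying with tail coefficient $C_H$ at $H$, for which
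$$\pr{q_L>b}\ge e^{-D\log^2b}\quad\text{for all large }b.$$
\end{theorem}
\emph{Proof:} By symmetry, we may assume that $\phi\le\bar\phi<1$ on a cone. Choose $\lambda_L\in(\bar\phi,1)$. Let $\pr{A_H=n}=cn^{-1-C_H}$ for $n\ge1$, with $c$ so small that $\rho<1$. Put $a=(a_1+a_2)/2$.

Start from $(q_L,q_H)=(x,\lfloor ax\rfloor)$ with $x$ large, and run for $n=\lfloor\nu x\rfloor$ slots, where $\nu$ is a small constant. By the law of large numbers, the following hold with probability at least $1/2$: the state stays in the cone, $q_L$ grows by at least $(\lambda_L-\bar\phi)n/2$, and the total backlog falls. In particular, $q_H$ falls. In the next slot, with probability at least $cx^{-1-C_H}$, nothing arrives at $L$ and the burst at $H$ has exactly the size that produces a state $(x',\lfloor ax'\rfloor)$. Here $(1+c)x\le x'\le Dx$.

Every state can be reached from the empty state in one slot. After that, $O(\log b)$ such rounds, lasting $O(b)$ slots in all, take $q_L$ above $b$. They all succeed with probability at least $e^{-D\log^2b}$. In steady state, the system is empty with probability $1-\rho$, and the chance that $q_L$ exceeds $b$ at some time in $O(b)$ slots is $O(b)\pr{q_L>b}$. The bound follows. \qed

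If $\phi$ is monotone in $x$, in either direction, then $\phi\le1/2$ on one side of the diagonal. The theorem thus covers max-weight with any common increasing weight function, proportional sharing, and shortest-queue-first. A successful rule has to come arbitrarily close to both strict priority orders inside every cone.

\section{Queue Length Asymptotics for 2-Adic Max-Weight Scheduling}\label{adicsec}
The $2$-adic absolute value of a positive integer $x$ is $|x|_2=2^{-v}$, where $2^v$ is the largest power of two dividing $x$. Also, $|0|_2=0$. In the single-server system, the \emph{$2$-adic max-weight policy} serves a queue that maximizes $|q_i(t)|_2$. Here and below, ties are broken uniformly at random. The policy is blind and non-idling.

\begin{theorem}\label{adic}
In the single-server system, $2$-adic max-weight isolates every admissible input.
\end{theorem}

\begin{theorem}\label{exact}
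Consider the single-server system under $2$-adic max-weight, with an admissible input. If $A_i$ has a regularly varying tail, then
$$\pr{q_i>b}\sim\frac1{1-\rho}\sum_{n\ge b}\pr{A_i>n}.$$
\end{theorem}

Thus the other flows enter the asymptotics only through their mean rates, even if their tails are much heavier than that of $A_i$.

\subsection{A sample path bound}
If $K$ is a power of two, a \emph{$K$-epoch} is a time at which all queue lengths are multiples of $K$. The next lemma uses the burstiness constraint of Cruz \cite{Cruz91}. It shows that while the total input is smooth, no queue can grow much, \emph{however long the others are}.

\begin{lemma}\label{path}
Let $\bar\rho<1$ and $\sigma\ge1$. Suppose that $\sum_{r=s}^{t-1}|A(r)|\le\bar\rho(t-s)+\sigma$ for all $0\le s\le t\le n$. Then, under $2$-adic max-weight, for all such $s$ and $t$:
\begin{itemize}
\item[(i)] if $[s,t)$ contains no $K$-epoch, then $t-s\le(NK+\sigma)/(1-\bar\rho)$;
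\item[(ii)] $q_i(t)\le q_i(s)+D\sigma$ for every $i$, where $D$ depends only on $N$ and $\bar\rho$.
\end{itemize}
\end{lemma}
\emph{Proof:} Except at a $K$-epoch, the length of the served queue is not a multiple of $K$. So $\sum_i(q_i\bmod K)$ increases by at most $|A(r)|-1$ in such a slot $r$. This sum lies in $[0,NK]$, which gives (i).

For (ii), let $K$ be the least power of two exceeding $(\sigma+1)/(1-\bar\rho)$. Let $s<t$ be consecutive $K$-epochs. We claim that $q(t)\le q(s)$. The numbers $\lfloor q_i/K\rfloor$ can decrease only in slot $s$, and then only one of them does, by one. So if some queue is longer at $t$ than at $s$, it has received at least $K$ packets, and $|q(t)|\ge|q(s)|$. The system is non-empty strictly between $s$ and $t$, so the total number $a$ of arrivals is then at least $t-s-1$. This gives $K\le a\le\bar\rho(a+1)+\sigma$, contradicting the choice of $K$.

For general $s\le t$, cut $[s,t]$ at its first and last $K$-epochs, if there are any. No queue gains over the middle part. By (i), the rest has length $O(\sigma)$, and hence $O(\sigma)$ arrivals. \qed

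We state the probabilistic form of this bound for history-dependent arrivals, which we need in Section \ref{nested}.

\begin{lemma}\label{random}
Suppose that, conditionally on the past, $|A(t)|$ has mean at most $\bar\rho<1$ and $(1+\eta)$-th moment at most $B$. Under $2$-adic max-weight, from any initial state, the following hold with probability at least $1/2$:
\begin{itemize}
\item[(i)] for every power of two $K$, a $K$-epoch occurs by time $DK$;
\item[(ii)] $q_i(t)\le q_i(s)+Dt^\gamma$ for all $i$ and all $s\le t$.
\end{itemize}
Here $D$ depends only on $N,\bar\rho,B,\eta$ and $\gamma$.
\end{lemma}
\emph{Proof:} Apply (\ref{maximal}) to the conditionally centered arrivals with $T=2^m$ and $z=D2^{\gamma m}$, and sum over $m\ge0$. For large $D$, with probability at least $1/2$, Lemma \ref{path} applies for every $n$ with $\sigma=O(n^\gamma)$. \qed

\subsection{Isolation}
\emph{Proof of Theorem \ref{adic}:} The system empties if nothing arrives, so by Lemma \ref{criterion} it suffices to check the gate property. Fix $\delta$ and a large $k_0$, and let $y\ge K_{k_0}$ be a gate with $M(0)\le y$. With probability at least $a_0^{NK_{k_0}}$, nothing arrives before the first $K_{k_0}$-epoch. Restart the clock there; this only changes $D$ in (\ref{gate}). Suppose that the event of Lemma \ref{random} occurs, and let $t_k$ be the first $K_k$-epoch.

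Assume that $k\ge k_0$, $K_k\le y$ and $M(t_k)\le y$. Since $M(t_k)$ is a multiple of $K_k$, (G1) gives $M(t_k)\le y-w_k$. For $t_k\le t\le t_{k+1}\le DK_{k+1}$, we obtain
$$y-M(t)\ge w_k-DK_{k+1}^\gamma\ge w_k/2\ge t^{1-\delta},$$
because $K_{k+1}=w_k^{1+o(1)}$ and $k_0$ is large. By induction, this holds up to $t_k$ for the first $k$ with $K_k>y$. At that time $M=0$. \qed

\subsection{Exact asymptotics}
\emph{Proof of Theorem \ref{exact}:} We use the usual single-big-jump decomposition. Let $F(b)=\pr{q_i>b}$ and $G(b)=\sum_{n\ge b}\pr{A_i>n}$. By Karamata's theorem \cite{BGT87}, $G(b)\sim b\pr{A_i>b}/(C_i-1)$. Fix $R\ge2$, put $T=\lceil5NRb/(1-\rho)\rceil$, and observe the stationary system on $[0,T]$.

Call the input \emph{smooth} on an interval if, on each subinterval, the total number of arrivals is within $b^\gamma$ of its mean. For $0\le s<T$, let $E_s$ be the event that $|q(s)|\le b^\gamma$, that $\sum_{j\ne i}A_j(s)\le b^\gamma$, and that the input is smooth on the slots $s+1,\dots,T-1$. This event is independent of $A_i(s)$. By (\ref{maximal}) and Theorem \ref{adic}, it fails with probability $O(b^{-c})$, uniformly in $s$.

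On $E_s$, the other queues hold $O(b^\gamma)$ packets at time $T$, by Lemma \ref{path}(ii). The total backlog evolves as a single queue. Hence, on $E_s$,
$$q_i(T)=\big(A_i(s)-(1-\rho)(T-s)\big)^++O(b^\gamma).$$
By regular variation, it follows that
\begin{equation}\label{sum}
\sum_{s<T}\pr{E_s,\ q_i(T)>b}\sim\frac{G(b)-G(b+5NRb)}{1-\rho}.
\end{equation}
The event with index $s$ requires $A_i(s)>b/2$, so the pairwise intersections have total probability $O(G(b)^2)$. Bonferroni's inequality and $R\to\infty$ give $\liminf F/G\ge1/(1-\rho)$.

For the upper bound, we split $\{q_i(T)>b\}$ according to $q_i(0)$.
\begin{itemize}
\item[(i)] The case $q_i(0)>Rb$ has probability at most $F(Rb)$.
\item[(ii)] Let $b/2<q_i(0)\le Rb$, and take a power of two $K\in(2Rb,4Rb]$. If the input is smooth on the whole window, Lemma \ref{path} gives a $K$-epoch before $T$, at which $q_i<K$ and hence $q_i=0$. Then $q_i(T)=O(b^\gamma)$. This case therefore contributes $O(b^{-c}F(b/2))$, which is $o(G(b))$ by Theorem \ref{adic}.
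\item[(iii)] Let $q_i(0)\le b/2$. By (\ref{onejump}) in the appendix, some $A_i(s)$ exceeds $b^{1-\delta}$, except with probability $o(G(b))$. The chance that $E_s$ fails for such an $s$ is $O(b^{1-c}\pr{A_i>b^{1-\delta}})$, which is $o(G(b))$ for small $\delta$. What remains is bounded by the sum in (\ref{sum}).
\end{itemize}
Thus $F(b)\le F(Rb)+(1+o(1))G(b)/(1-\rho)$. Iterating gives $\limsup F/G\le(1-\rho)^{-1}(1-R^{1-C_i})^{-1}$, and we let $R\to\infty$. \qed

\section{Nested Max-Weight Scheduling}\label{nested}
In a general network, the queue lengths need room to fluctuate, so that the scheduler can wait for efficient schedules. How much room is needed depends on the unknown input. We therefore divide the integers into intervals of all sizes, and run max-weight on the positions of the queues within them. The intervals are sparse enough to leave the gates uncovered.

\subsection{The policy}
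Fix an integer $\kappa\ge0$, called the \emph{cap}. The \emph{level} of $x\in\mathbb Z_+$ is the largest $j\le\kappa$ with $x\bmod K_j<w_j$. The \emph{offset} of $x$ is then $o=x\bmod K_j$, and its \emph{well} is $[x-o,x-o+w_j)$. We use the same words for a queue of length $x$.

For $k>j$, both $w_k$ and $K_k$ are multiples of $K_j$. So an interval $[nK_j,(n+1)K_j)$ with $j\le\kappa$ either lies inside a well of level greater than $j$, or meets no such well. In the second case we call it a \emph{$j$-block}. For $j\ge1$, a $j$-block consists of a well of level $j$ followed by $(j-1)$-blocks. Consequently the wells partition $\mathbb Z_+$, and
\begin{itemize}
\item[(W)] the well directly above a well of level $j\ge1$ has level $j-1$.
\end{itemize}

Let $h_j=\lceil4^{j^2-4j}\rceil$. The \emph{mode} of a state is the smallest level of any queue. In mode $j$, a queue with offset $o_i$ receives the weight
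$$u_i=\begin{cases}o_i&\text{if its level is }j,\\ \min(o_i,h_j)&\text{if its level is }j+1,\\ 0&\text{otherwise.}\end{cases}$$
The policy with cap $\kappa$ acts as follows.
\begin{itemize}
\item If $u\ne0$, use a feasible schedule that maximizes $\langle u,\mu\rangle$ and serves only queues of positive weight.
\item If $u=0$, the state is called \emph{ready}. Unless the system is empty, choose a queue that maximizes $|q_i|_2$ among those of level $j$, and call it the \emph{mover}. Serve the mover if it is available, and serve no other queue.
\end{itemize}
Since $0$ has level $\kappa$, the mover is non-empty. Only a mover can leave its well downwards. The ready states of mode $\kappa$ occur exactly at the $K_\kappa$-epochs.

Finally, put $B_0=0$ and $B_k=2^{K_k}$ for $k\ge1$. The \emph{nested max-weight policy} applies the above rule in state $q$ with the cap
$$\kappa(q)=\max\{k:B_k\le q_{\max}\}.$$
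It is blind, and has no parameters to be tuned.

\begin{theorem}\label{network}
In every network of Section \ref{model}, nested max-weight isolates every admissible input.
\end{theorem}

We first study a system whose cap is held fixed, and then account for changes of the cap.

\subsection{The system with a fixed cap}
All constants in this subsection are independent of $\kappa$. At level $j$, we call a duration \emph{short} if it is at most $4^{j^2+O(j)}$, and an event \emph{negligible} if its probability is at most $D4^{-cj^2}$. Both notions survive combining $4^{O(j)}$ instances, and replacing $j$ by $j\pm1$.

Let $z_j=4^{\gamma j^2}$. By (\ref{maximal}), the following holds outside a negligible event, on any short interval that begins at a stopping time.
\begin{itemize}
\item[(R)] On each subinterval and for each queue, the number of arrivals and the number of available slots are within $z_j$ of their means.
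\end{itemize}
We assume (R) whenever we work at level $j$. Bursts are then at most $z_j+1=o(h_{j-2})$. So a queue of level at least $j$ that leaves its well upwards lands in the next well, at an offset of at most $z_j$. We call this an \emph{overflow}. By (W), it lowers the level by one.

Let $\psi_j(o)=\int_0^o\min(x,h_j)\,{\rm d}x$. In mode $j$, the \emph{potential} of a queue is $o_i^2/2$ at level $j$, $\psi_j(o_i)$ at level $j+1$, and zero otherwise. Let $V$ be the sum of the potentials, and let $\Psi_j=\psi_j(w_{j+1})\sim h_jw_{j+1}$. The scales were chosen so that
\begin{equation}\label{scales}
h_j^2=o(h_jK_j),\qquad h_jK_j=o(\Psi_j),\qquad\Psi_j=o(w_j^2).
\end{equation}

\begin{lemma}\label{settle}
Let $j\le\kappa$ be large, and start in mode $j$. Let $\nu$ be the first time at which the state is ready or the mode is not $j$. Outside a negligible event, $\nu$ is short, and a queue of level $j+1$ can overflow in a slot $t-1<\nu$ only if
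\begin{equation}\label{energy}
V(0)-\epsilon\sum_{s<t}|u(s)|+h_j^2/j\ \ge\ \Psi_j.
\end{equation}
For a queue of level $j$, the same holds with $w_j^2/2$ on the right.
\end{lemma}
\emph{Proof:} Write $\Delta=A-\mu$. The derivative of each potential $f$ is the weight, which is $1$-Lipschitz. Hence
$$f(o_i+\Delta_i)\le f(o_i)+u_i\Delta_i+\Delta_i^2/2.$$
Suppose that no burst exceeds $h_j$. The right side then also bounds the new potential of a queue that overflows from a level above $j$. Indeed, this potential is at most $h_j^2/2\le\Psi_j\le f(o_i+\Delta_i)$ if the queue came from level $j+1$, and at most $\Delta_i^2/2$ otherwise. So for $t<\nu$, unless the mode changes,
\begin{equation}\label{taylor}
V(t+1)\le V(t)+\langle u,\Delta\rangle+\|\Delta\|^2/2.
\end{equation}
Moreover, the right side of (\ref{taylor}) is at least $\Psi_j$ if a queue of level $j+1$ overflows, and at least $w_j^2/2$ if a queue of level $j$ does. By (\ref{slack}), the conditional mean of $\langle u,\Delta\rangle$ is at most $-\epsilon|u|$.

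To bound $\nu$ we use a norm-like Lyapunov function, as is done for max-weight in \cite{STZ10}. Let $U=\sqrt{2V}$, reset to zero from time $\nu$ on, or once a burst exceeds $h_j$. Before the reset,
$$\|u\|\le U\le\sqrt N\,w_j,\qquad|u|\ge\min(U,h_j).$$
Taking square roots in (\ref{taylor}) shows that the increment of $U$ is at most
$$\frac{\langle u,\Delta\rangle}U+\min\Big(\frac{\|\Delta\|^2}{2U},\,2\|\Delta\|\Big)\le\frac{\langle u,\Delta\rangle}U+\frac{2\|\Delta\|^{1+\eta}}{U^\eta}.$$
Its conditional mean is at most $-\epsilon\min(1,h_j/U)+DU^{-\eta}$. This is at most $-c4^{-4j}$ whenever $U$ exceeds a suitable constant $U_0$. So $U$ falls to $U_0$ in mean time at most $D4^{4j}w_j$. From there, at most $NU_0$ slots with a service and no arrivals make the state ready, and each slot is of this kind with probability at least $\epsilon a_0$. Thus, from any state, the reset occurs within $D4^{4j}w_j$ slots with probability at least $c$. Repeating this $j^2$ times and using (R), we see that $\nu$ is short outside a negligible event.

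Now sum (\ref{taylor}) over a short interval. By (R), the squares contribute at most $4^{(1+\gamma)j^2+O(j)}$. Since $u_i\le w_j$, (\ref{maximal}) bounds the martingale part by $w_jz_j$ outside a negligible event. Both quantities are $o(h_j^2/j)$, which proves the remaining claims. \qed

A \emph{trial at level $j$} begins in a non-empty ready state of mode $j$, and ends at the next ready state whose mode is at least $j$. Let $\beta$ be the initial length of the mover. There are three types of trial:
\begin{itemize}
\item[(a)] the well directly below $\beta$ has level $j+1$;
\item[(b)] $[\beta-K_j,\beta)$ is a $j$-block, and the mover is the only queue of level $j$;
\item[(c)] $[\beta-K_j,\beta)$ is a $j$-block, and there are other queues of level $j$.
\end{itemize}
By (W), the list is exhaustive. A trial is a \emph{move} if the mover ends at the bottom of the nearest well of level at least $j$ below $\beta$.

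\begin{lemma}\label{trial}
Let $j\le\kappa$ be large. A trial at level $j$ is a move with probability at least $c$. Outside a negligible event:
\begin{itemize}
\item[(i)] the trial is short, and either it is a move or the mover ends at $\beta$;
\item[(ii)] the mover stays below $\beta+w_j$, while the other queues keep levels of at least $j$ and never leave a well downwards;
\item[(iii)] no other queue drops from a higher level to level $j$, unless the trial is a move of type (c).
\end{itemize}
\end{lemma}
\emph{Proof:} Let $X(t)$ be $\beta$ plus the mover's arrivals, minus its number of available slots, during $[0,t)$. This random walk has drift at most $-\epsilon$. So with probability at least $c$, it stays below $\beta$ for all $t\ge1$. Under (R), it can return to $[\beta,\infty)$ only within the first $O(z_j)$ slots.

For each type, we will give a time $t_1$ with $z_j=o(t_1)$, such that the mover's length equals $X$ until $t_1$ or the first return of $X$, whichever comes first. If $X$ returns, the system is then in mode $j$, and all offsets at levels $j$ and $j+1$ are $O(z_j)$. By Lemma \ref{settle} and (\ref{scales}), it becomes ready with no overflow from these levels, and the mover ends at $\beta$. It remains to identify $t_1$ and to show that the trial is a move if $X$ does not return.

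\emph{Type (a).} After the first service, the mover is at the top of a well of level $j+1$. The mode $m$ is $j$ if another queue has level $j$, and $j+1$ otherwise. Put
$$(g,\Phi)=\begin{cases}(h_j,\ \Psi_j)&\text{if }m=j,\\ (w_{j+1},\ w_{j+1}^2/2)&\text{if }m=j+1,\end{cases}\qquad t_1=\lfloor g/(8N)\rfloor.$$
Up to time $t_1$, the other queues of level at most $j+1$ have offsets of at most $t_1+z_j$, so they do not overflow. If $m=j+1$, queues of level $j+2$ have weights of at most $h_{j+1}=o(g)$. The other weights thus sum to less than $g/4$, while the mover's weight is at least $g/2$. So the mover is served whenever it is available, and follows $X$.

Suppose that $X$ does not return, and apply Lemma \ref{settle} in mode $m$ from time $1$. By (\ref{scales}), $V(1)\le\Phi+o(g^2)$. For $t>t_1$, the left side of (\ref{energy}) is at most $\Phi+o(g^2)-\epsilon gt_1/2<\Phi$. An overflow from level $j$ or $j+1$ would require it to be at least $\Phi$. So there is none, and the state becomes ready in mode $m$.

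\emph{Type (b).} Let $t_1$ be the time at which $X$ first equals $\beta-K_j+Nh_j$. Then $K_j/2\le t_1\le DK_j$. Since $K_j=o(w_{j+1})$, the other queues keep levels of at least $j+1$ until $t_1$, and those of level $j+1$ have offsets $O(K_j)$. While the mover's level is below $j$, all the other weights vanish. While its level is $j$ and its offset exceeds $Nh_j$, its weight exceeds the sum of the others. In both cases it is served whenever it is available, so it follows $X$.

If $X$ does not return, then at time $t_1$ the mode is $j$ and $V=O(h_jK_j)$. By Lemma \ref{settle} and (\ref{scales}), the state becomes ready with no overflow from level $j$ or $j+1$.

\emph{Type (c).} The interval $[\beta-K_{j-1},\beta)$ is a $(j-1)$-block. The other queues have levels of at least $j$, and those of level $j$ have offset zero. So the argument for type (b) applies with $j-1$ in place of $j$, and supplies $t_1$. If $X$ does not return, it leads to a ready state in which the mover is the only queue of level $j-1$.

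Trials at level $j-1$ follow. By (iii) for the types already treated, they are all of type (a) or (b), and the other queues keep levels of at least $j$. Outside a negligible event, each move takes at most $j^2$ trials. At most $K_j/K_{j-1}=4^{2j}$ moves, the last of type (a), lead to a ready state of mode $j$ with the mover at $\beta-K_j$. \qed

We now chain the trials together, from an arbitrary initial state.

\begin{lemma}\label{climb}
Fix $\delta\in(0,1/4]$. For all large $\kappa$ and any initial state, the following holds with probability at least $c$. A $K_\kappa$-epoch occurs within $4^{\kappa^2+O(\kappa)}$ slots, and up to that time
\begin{equation}\label{recede}
y_i-q_i(t)\ge(t^{1-\delta}-D)^+\quad\text{for all }i,
\end{equation}
for any integers $y_i\ge q_i(0)$ of level $0$.
\end{lemma}
\emph{Proof:} Fix a large $j_1$, and let $\kappa\ge j_1+2$. While the mode is at most $j_1$, no queue whose length is a multiple of $K_{j_1+2}$ is served. So at most $NK_{j_1+2}$ slots with a service and no arrivals lead to a mode $j>j_1$. This has probability at least $c$. In what follows we discard a negligible event at each level from $j_1$ upwards. Their total probability is below $1/2$ if $j_1$ is large.

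By Lemma \ref{settle}, after a short time the state is ready in mode $j$, or an overflow has lowered the mode to $j-1$. In the second case, $V\le N\Psi_{j-1}+Nz_j^2=o(w_{j-1}^2)$, and another application of the lemma gives a ready state of mode $j-1$.

Next, consider a ready state of mode $l$, with $j_1\le l<\kappa$, and run trials until no queue of level $l$ is left. A queue makes at most $K_{l+1}/K_l$ moves before its level first exceeds $l$. After that, it can return to level $l$ only by an overflow from level $l+1$, so its later moves are of type (a). By Lemma \ref{trial}(iii), at most $N$ consecutive moves are of type (a). There are thus $4^{O(l)}$ moves, each needing at most $l^2$ trials outside a negligible event. They lead in a short time to a ready state of mode $l+1$. By induction, we reach a $K_\kappa$-epoch within the stated time.

During the work at level $l$, each queue either is in a well of level at least $l$, or is a mover that stays below the top of the well where its trial began. By (W), a well of level at least $l-1\ge1$ lies directly above that well. Bursts are smaller than $w_{l-1}$. Induction on $t$ therefore gives $y_i-q_i(t)>w_{l-1}$. The same holds with $l=j-1$ during the two initial applications of Lemma \ref{settle}. The elapsed time is at most $4^{l^2+O(l)}$, which proves (\ref{recede}). \qed

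Above the cap, the network behaves like a single-server system.

\begin{lemma}\label{frozen}
Fix $\delta\in(0,1/4]$. Let $\kappa$ be large, let $y\ge K_\kappa$, and let $y_i\ge\max(q_i(0),y/32)$ be gates. Let $k^*$ be the least $k$ with $K_k>y$. With probability at least $c$, a $K_{k^*}$-epoch occurs and (\ref{recede}) holds up to the first one.
\end{lemma}
\emph{Proof:} For $k<k^*$ we have $w_k\le w_{k^*-1}\le4^{-\kappa}y\le y_i$. So (G1) applies for $1\le k<k^*$, and in particular each $y_i$ has level $0$. Lemma \ref{climb} takes us to the first $K_\kappa$-epoch.

Let $Q(n)$ be the value of $q/K_\kappa$ at the successive $K_\kappa$-epochs. The number $\lfloor q_i/K_\kappa\rfloor$ can decrease only at such an epoch, and only for the mover. Therefore, until $Q$ reaches zero,
$$Q(n+1)=Q(n)-e_{i(n)}+Y(n),\qquad Y(n)\ge0,$$
where $i(n)$ is chosen by $2$-adic max-weight applied to $Q(n)$. We stop $Q$ at zero, since a $K_{k^*}$-epoch has occurred by then. For the same reason, after epoch $n$ and up to epoch $n+1$,
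\begin{equation}\label{between}
q_i(t)<K_\kappa\big(Q_i(n+1)+1\big).
\end{equation}

We check the hypotheses of Lemma \ref{random} for $Y$, conditionally on the past. Let $\Theta$ be the time between epochs $n$ and $n+1$. Repeated use of Lemma \ref{climb} gives $\pr{\Theta>m4^{\kappa^2+O(\kappa)}}\le(1-c)^m$. By Minkowski's inequality, the number of arrivals during this time has $L^{1+\eta}$ norm at most
$$D\sum_{t\ge0}\pr{\Theta>t}^{1/(1+\eta)}\le4^{\kappa^2+O(\kappa)}.$$
So $|Y(n)|$ has $L^{1+\eta}$ norm at most $4^{O(\kappa)}$. By Lemma \ref{trial}, $Y(n)=0$ with probability at least $c$, and $|Y(n)|\le1$ outside a negligible event. H\"older's inequality now gives, for large $\kappa$,
$$\expect{|Y(n)|}\le1-c/2,\qquad\expect{|Y(n)|^{1+\eta/2}}\le2.$$
Thus Lemma \ref{random} applies to $Q$, with $\eta/2$ in place of $\eta$, a corresponding exponent $\gamma'<1$, and constants independent of $\kappa$.

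Let $r=\lceil4/(1-\gamma')\rceil$. Reaching a $K_{\kappa+r}$-epoch takes at most $NK_{\kappa+r}/K_\kappa=4^{O(\kappa)}$ moves at level $\kappa$. Outside a negligible event, this takes a short time and all the trials behave as in Lemma \ref{trial}. So (\ref{recede}) continues to hold, as in the proof of Lemma \ref{climb}. If $k^*\le\kappa+r$, we are done.

Otherwise, restart $Q$ there and suppose that the event of Lemma \ref{random} occurs. Let $\kappa+r\le k<k^*$, and assume that $q_i\le y_i$ at the first $K_k$-epoch. By (G1), $q_i\le y_i-w_k$ at that time. The first $K_{k+1}$-epoch comes within $DK_{k+1}/K_\kappa$ steps of the restart. By (\ref{between}), $q_i$ rises in the meantime by at most
$$DK_\kappa\Big(\frac{K_{k+1}}{K_\kappa}\Big)^{\gamma'}\le Dw_k\,4^{3k+2-(1-\gamma')rk}\le\frac{w_k}2.$$
Here we used $K_{k+1}=4^{3k+2}w_k$ and $K_{k+1}/K_\kappa\ge4^{rk}$. So $y_i-q_i(t)\ge w_k/2$ between these two epochs, and the induction continues.

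Finally, the first $DK_{k+1}/K_\kappa$ steps of $Q$ last at most $4^{k^2+O(k)}$ slots on average. By Markov's inequality, they last more than $4^k$ times as long with probability at most $4^{-k}$. These probabilities sum to less than $1/4$. Outside these events, $t^{1-\delta}\le w_k/2$ at stage $k$, and (\ref{recede}) follows. \qed

\subsection{The system with a varying cap}
\emph{Proof of Theorem \ref{network}:} In every non-empty state, a packet is served and nothing arrives with probability at least $\epsilon a_0$. So the empty state is accessible, and it remains to check the gate property.

Let $y$ be a large gate. We may assume that $y/16<M(0)\le y$. Then $\kappa=\kappa(q(0))$ is large, and $q_{\max}(0)\le2^y$ implies $K_\kappa\le y$. Put
$$y_i=\min(y,B_{\kappa+1}-1)\ \text{ for }i\in I,\qquad y_i=B_{\kappa+1}-1\ \text{ for }i\notin I.$$
These are gates by (G2), and $y_i\ge\max(q_i(0),y/16)$. The true system agrees with the system with fixed cap $\kappa$ until the cap changes. On the event of Lemma \ref{frozen}, the cap does not rise first. If it does not fall first either, then (\ref{gate}) holds, since $M=0$ at the $K_{k^*}$-epoch.

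Suppose that the cap first falls at a time $t'\le\tau$. Then a queue of length $B_\kappa$ was served in slot $t'-1$. As $K_\kappa$ divides $B_\kappa$, this queue was the mover at a $K_\kappa$-epoch. By the $2$-adic rule, all the other lengths were multiples of $B_\kappa$. Those queues were not served, and are now below $B_\kappa$, so they were empty. Since $t'-1<\tau$, it follows that $M(t'-1)=B_\kappa$, with $y/16<B_\kappa\le y$.

At time $t'$ the cap is $\kappa-1$. Apply Lemma \ref{frozen} again, with this cap and with $y_i=B_\kappa-1$ for all $i$. On its event the cap does not rise. By the argument just given, it can fall only from a state with $q_{\max}=B_{\kappa-1}\le y/16$, so $\tau$ comes first. For $t'\le t\le\tau$, we therefore have
$$y-M(t)\ge(y-B_\kappa)+(B_\kappa-1-M(t))\ge\big((t'-1)^{1-\delta}-D\big)^++\big((t-t')^{1-\delta}-D\big)^+.$$
This implies (\ref{gate}) with a larger $D$. By the strong Markov property, (\ref{gate}) holds with probability at least $c^2$. Lemma \ref{criterion} completes the proof. \qed

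\section{Concluding Remarks}\label{concl}
For admissible inputs, the labels used by max-weight-$\alpha$ and LMW scheduling are not needed to obtain stability, optimal tail coefficients, or light tails. What must be given up is the habit of favoring the longer queue. The low-order digits of a queue length carry a rough record of recent arrivals, and this is enough to stop a queue from growing because of another queue's old backlog.

We have shown that the decay rate of a light queue is positive, but we have not identified it. In particular, we do not claim that it matches the rate obtained for LMW in \cite{JMMT12}. The scales in nested max-weight were chosen to keep the proof short, and the resulting constants are far too large for practical use. The best decay rate available to a blind policy remains open, as do extensions to correlated arrivals and multi-hop networks.

\appendix[Proof of Lemma \ref{criterion}]
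Fix $I$ and let $A_I=\max_{i\in I}A_i$, so that $M(t+1)\le M(t)+A_I(t)$. By the \emph{light case} we mean that $I=\{i\}$ and $\expect{e^{\theta_0A_i}}<\infty$ for some $\theta_0>0$. Let $b$ be large and $a\in\{b/2,2b\}$. Call a time \emph{exceptional} if $M\le4b$ and $q_{\max}>2^{b/2}$. At any other time with $M\le4b$, the gate property applies to every gate $y\ge\max(M,b/2)$.

\emph{Step 1: One gate.} Let $y\in[a,2a]$ be a gate, and let $M(0)\le y$. Let $\zeta$ be the first time that is exceptional, or at which $M>y$ or $M\le a/8$. Since $y/16\le a/8$, the gate property gives
$$\pr{M(\zeta)>y}\le1-p.$$
In the light case, let $Z=\sum_{t<\zeta}e^{-\theta_0(y-M(t))}$. Each term is at most $1$. By (\ref{gate}), from any time before $\zeta$, the rest of the sum is at most a constant $D$ with conditional probability at least $p$. Hence $\pr{Z>n(D+1)}\le(1-p)^n$. Summing over the slot in which $y$ is crossed gives
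$$\expect{e^{\theta_0(M(\zeta)-y)};\,M(\zeta)>y}\le\expect{e^{\theta_0A_i}}\expect{Z}\le D.$$
By H\"older's inequality, for a small $\theta>0$ that does not depend on $y$,
\begin{equation}\label{overshoot}
\expect{e^{\theta(M(\zeta)-y)};\,M(\zeta)>y}\le D^{\theta/\theta_0}(1-p)^{1-\theta/\theta_0}\le1.
\end{equation}

\emph{Step 2: Many gates.} Start with $M(0)\le a$. Consider the event that $M$ exceeds $2a$ before it is at most $a/8$, and before any exceptional time. Apply Step 1 repeatedly, each time to the lowest gate $y\ge\max(a,M)$. By (G3), at least $a/2$ gates must be passed. One crossing passes at most $M(\zeta)-y$ of them, and this is at most the size of the burst.

So the event occurs with all bursts $A_I\le m$ with probability at most $(1-p)^{a/(2m)}$. In the light case, multiplying (\ref{overshoot}) over successive crossings bounds the probability of the whole event by $e^{-\theta a/2}$.

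\emph{Step 3: A window.} In a window of at most $T$ slots, let $W(a)$ be the event that no time is exceptional and that $M$ rises from at most $a$ to above $2a$. Consider the last time during this rise at which $M\le a$. Either a burst larger than $a/2$ occurs then, or the event of Step 2 begins then. For $1\le m\le a/2$, we obtain
\begin{equation}\label{window}
\pr{W(a),\ A_I\le m\text{ throughout}}\le T(1-p)^{a/(2m)}.
\end{equation}
In the light case, we similarly have $\pr{W(a)}\le DTe^{-ca}$.

Next, apply the gate property to a gate in $[4b,8b]$. From a non-exceptional time with $M\le4b$, it shows that $M$ falls to $b/2$ within $T_0=\lceil(8b+D)^{1/(1-\delta)}\rceil$ slots with probability at least $p$. So the probability that $M$ stays in $(b/2,4b]$ for $T$ slots, with no exceptional time, is at most $(1-p)^{\lfloor T/T_0\rfloor}$.

Let $e(b)$ be the supremum, over windows of length $T$, of
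$$\pr{W(b/2)}+\pr{W(2b)}+(1-p)^{\lfloor T/T_0\rfloor}+\pr{\text{some time is exceptional}}.$$
If $M\le2b$ at the start of a window and $M>b$ at its end, one of the four corresponding events occurs. Hence
$$\pr{M(t)>b}\le\pr{M(t-T)>2b}+e(b),\qquad t\ge T.$$
For $t<T$ and $b\ge2M(0)$, we have $\pr{M(t)>b}\le e(b)$ directly. Iterating, with $T$ depending on $b$, gives for large $b$
\begin{equation}\label{iterate}
\sup_t\pr{M(t)>b}\le\sum_{n\ge0}e(2^nb).
\end{equation}

\emph{Step 4: Conclusion.} Take $T=\lceil b^{1+3\delta}\rceil$ and $m=b^{1-\delta}$, and note that $T_0\le b^{1+2\delta}$. Apart from the exceptional term, $e(b)$ is at most $2T\pr{A_I>b^{1-\delta}}$ plus terms that decay faster than any power. For any $\alpha<\min_{i\in I}C_i-1$, this is $O(b^{-\alpha})$ when $\delta$ is small.

First let $I$ contain all the queues. Then no time is exceptional, and (\ref{iterate}) gives $\sup_t\pr{q_{\max}(t)>b}=O(b^{-c})$. So the chain is tight from each initial state. As the empty state is accessible from everywhere, it is reached almost surely and is positive recurrent. It is also aperiodic, so our bounds pass to the steady state.

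Now let $I=\{i\}$. By what we have just proved, the exceptional term is $O(T2^{-cb})$. So (\ref{iterate}) and (\ref{universal}) show that $q_i$ has tail coefficient $C_i-1$. In the light case, take $\delta=1/4$ and $T=\lceil b^3\rceil$ instead. Then $e(b)=O(e^{-cb})$, and $q_i$ is light-tailed. \qed

We record a consequence used in the proof of Theorem \ref{exact}. In steady state, for $T=O(b)$ and any $\delta\in(0,1)$, the bound (\ref{window}) and the bound on the exceptional term give
\begin{equation}\label{onejump}
\pr{q_i(0)\le b/2,\ q_i(T)>b,\ \max_{s<T}A_i(s)\le b^{1-\delta}}=O\big(e^{-cb^\delta}\big).
\end{equation}

\end{document}
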